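# Exact Graph Cut Representations May Need Exponentially Many Nodes per Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

To represent a multi-label energy by a graph cut, one gives each variable a few nodes and interprets their states as labels. The usual constructions take between log₂ L and 2L nodes per variable for L labels. We show that the worst case, over the classes of pairwise energies that can be represented term by term, hard constraints allowed, is $2^{\Theta(L)}$. A single subgraph with $2^L-2$ nodes serves all these classes, and an explicit class of four terms needs more than $1.26^L$ nodes for large L. The lower bound allows unlimited auxiliary nodes. It also allows interpretations that depend on the variable and on the energy, provided each label has a fixed reference state at each variable.

If fixed gadgets are only asked to compute the minimum value, other classes with hard constraints still need $L^{\Omega(\log L)}$ nodes per variable. By contrast, L − 1 nodes suffice for any class that is representable term by term and contains a regularizer such as |a − b| or (a − b)².

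## Introduction

Which energies a graph cut can represent depends on how labels are coded. Binary energies classically use one node per variable [13]. Ordered labels use a column of L − 1 nodes [10], possibly after a permutation that depends on the variable [16]. Charpiat [5] proposed to consider all *interpretations* of node states as labels, and so defined an exhaustive family $\mathcal F$. He analyzed the subfamily $\mathcal F_0$ of one-to-one interpretations, whose graphs have only log₂ L nodes per variable, and left the study of $\mathcal F$ open. We ask how much of this economy survives outside $\mathcal F_0$.

The closest work is Iwamasa's [11], which formalizes representations with many-to-one codings. It proves that two nodes per variable suffice when L = 2, and that certain functions with more labels are not representable with certain prescribed codings. This builds on the non-representability theorem of [17]. For pure constraint problems, the related structures with lattice operations are characterized in [4]. We know of no earlier superlinear lower bound on the number of nodes per variable for a class that is representable.

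Section 1 sets up the model and proves the upper bounds. Section 2 builds a graph for a class of four terms, two of which are hard constraints. Section 3 proves the main result, that representing this class takes exponentially many nodes per variable. That class is easy to minimize by other means, so the bound concerns representing the energy, as in [5, 11]. Section 4 therefore gives a second lower bound, for gadgets that only have to compute the minimum.

## 1. Codings and their width

Let X be a set of L ≥ 2 labels. A *term* is a function from X or X² to ℝ ∪ {+∞}. Infinite values express hard constraints. They are allowed in [11], and arise in [5] from infinite links between subgraphs. A *class* Γ is a set of terms. A *Γ-energy* is a finite positive combination of terms of Γ, each applied to a variable or to two distinct variables.

### 1.1. Cut costs

A node has state 1 on the source side and 0 on the sink side. An edge k → l of weight w ∈ [0, +∞] costs w when $y_k=1$ and $y_l=0$. An infinite edge thus imposes $y_k\le y_l$.

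A *cut cost* on a set of nodes is the cost of a cut in a graph containing them, minimized over the states of the other (*auxiliary*) nodes, plus a constant. Affine functions are cut costs, and so are positive combinations of cut costs. Every cut cost is submodular:

$$C(y\wedge z)+C(y\vee z)\le C(y)+C(z).\tag{1}$$

Our lower bounds use no other property of cuts. By (1), the states of finite cost are closed under ∧ and ∨. If C ≥ 0, so are the states of cost 0.

Given states $y^1,\dots,y^n$, let $y^{(j)}$ equal 1 at the nodes where at least j of them equal 1. Running a sorting network and applying (1) at each comparator gives

$$\sum_{j=1}^n C(y^{(j)})\le\sum_{a=1}^n C(y^a).\tag{2}$$

### 1.2. Interpretations and reference states

**Definition 1: Uniform construction.** A uniform construction of *width* q for Γ consists of a surjective interpretation $I:\{0,1\}^q\to X$ and of a cut cost $C_\varphi$, on q or 2q nodes, for each φ ∈ Γ. For every Γ-energy E, the corresponding combination C of the $C_\varphi$ must satisfy

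$$E(x)=\min\{C(y): I(y_v)=x_v\text{ for all variables }v\}\quad\text{for all }x.$$

We write q(Γ) for the least width, and call Γ *representable* if a uniform construction exists.

This is the notion of [5], multiply-represented labels included, for graphs assembled term by term. The main lower bound will hold for a wider notion.

**Definition 2: Representation with reference states.** A *coding* of a variable v consists of a set $S_v$ of nodes, an interpretation $I_v:\{0,1\}^{S_v}\to X$, and *reference states* $\sigma_v(a)$ with $I_v(\sigma_v(a))=a$ for a ∈ X. Its width is $\#S_v$. A cut cost C on the disjoint union of the $S_v$ *represents* E if

$$C(y)\ge E(I(y))\ \text{ for all }y,\qquad C(\sigma(x))=E(x)\ \text{ for all }x,\tag{3}$$

where I and σ act variable by variable.

Here the codings may depend on the variable and on E, and the graph need not follow the neighborhood structure of E. With one coding for all variables, (3) is the definition of [11].

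**Proposition 1: Existence of reference states.** *An interpretation I and cut costs $C_\varphi$ form a uniform construction if and only if there are reference states σ with which every $C_\varphi$ represents φ.*

**Proof:** The conditions (3) are preserved by positive combinations, which gives sufficiency.

Conversely, energies with one term give $C_\varphi\ge\varphi\circ I$. Suppose that each right inverse σ of I fails for some term. There are finitely many σ, so these terms can be taken from a finite set Γ₀.

Create $2^q+1$ variables for each label a, and let $x^*$ give them the label a. Apply each term of Γ₀ to every variable or ordered pair on which it is finite at $x^*$. Some state y interpreted as $x^*$ has $C(y)=E(x^*)<\infty$. All the inequalities $C_\varphi\ge\varphi\circ I$ in the sum are therefore tight at y.

For each a, two variables labeled a have the same state; call it σ(a). Then $C_\varphi\circ\sigma=\varphi$ wherever φ ∈ Γ₀ is finite. Where φ is infinite, the same holds by the inequality. This contradicts the choice of Γ₀. □

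### 1.3. A universal subgraph

The *pattern* of a node k is the set of labels $\{a:\sigma(a)_k=1\}$. In every graph $C_\varphi$, contract the nodes of a variable that have the same pattern. Contract the nodes of pattern ∅ with the sink, and those of pattern X with the source. This is the merging argument known from mimicking networks [9]. It restricts $C_\varphi$ and I to a set of states that contains the reference states, so it preserves (3). We obtain:

**Proposition 2: Upper bound.** *Every representable class on L labels has $q(\Gamma)\le 2^L-2$.*

Missing patterns can be added as isolated nodes. All representable classes can thus use the same subgraph and the same reference states, and differ only in I. In particular, for each L there are finitely many maximal representable classes.

### 1.4. Why known methods use few nodes

| Construction | Width for L labels |
|---|---|
| Subfamily $\mathcal F_0$ [5] | log₂ L |
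| Ordered labels [10, 16] | L − 1 |
| Basic k-submodular terms [12] | L − 1 |
| Skew-symmetric variant, see [11, §4.2] | 2(L − 1) |
| Class $\Gamma_L$ (this work) | between $1.26^L$ and $2^{L-2}$, for large L |

*Table 1. Nodes per variable in exact constructions.*

An ordinary smoothness term is enough to keep the width linear.

**Proposition 3: Classes with a regularizer.** *Let X = {1, …, L}. Suppose that Γ is representable and contains a finite term V with V(a, a) = 0 and V(a, b) ≥ 1 for a ≠ b. Then*

$$q(\Gamma)\le\sum_{a=1}^{L-1}V(a,a+1).$$

**Proof:** Contract as above and identify nodes with their patterns. Let Λ be the set of states with $y_A\le y_B$ whenever A ⊂ B. This is the lattice generated by the reference states: $0=\bigwedge_a\sigma(a)$, and any other y ∈ Λ equals $\bigvee_{y_A=1}\bigwedge_{a\in A}\sigma(a)$.

Call a node *essential* if two states of Λ that differ only there have different interpretations. One can go from y to z inside Λ, through y ∧ z, by changing one at a time the nodes where they differ. So on Λ the interpretation depends only on the essential nodes. In each $C_\varphi$, impose Λ by infinite edges and make the other nodes auxiliary. This preserves (3). Hence q(Γ) is at most the number of essential nodes.

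Return to the cost $C=C_V$ before this last change. It is non-negative and vanishes at each (σ(a), σ(a)), hence at (c, c) for all c ∈ Λ. By (1),

$$C(y,z)\ge C(y\wedge c,z\wedge c)+C(y\vee c,z\vee c).\tag{4}$$

For c ≤ c′ in Λ, *clamping* to [c, c′] is the map y ↦ (y ∨ c) ∧ c′. By (4), clamping both arguments does not increase C. Suppose that y, z ∈ Λ differ at an essential node, and let c < c′ be two states that witness it. Clamping gives (c, c′) or (c′, c), so C(y, z) ≥ 1.

Now take a chain $0=c_0<\dots<c_r=1$ in Λ that adds one node at each step. Apply (4) to $(y\vee c_{i-1},z\vee c_{i-1})$ and $c_i$, and sum over i. This shows that C(y, z) is at least the total cost of its clampings to the intervals $[c_{i-1},c_i]$. If y and z differ at the node added at step i, so do their i-th clampings.

Thus V(a, b) = C(σ(a), σ(b)) is at least the number of essential patterns containing exactly one of a and b. Every pattern separates two consecutive labels, and the bound follows. □

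## 2. Four terms and their graph

### 2.1. The class

Let n = L − 2 ≥ 2, M = {1, …, n} and X = M ∪ {⊥, ⊤}. Order X by ⊥ < a < ⊤ for a ∈ M, the labels of M being pairwise incomparable. Permutations of M act on X and fix ⊥ and ⊤. The cycle ρ = (1 2 … n) and the transposition τ = (1 2) generate all of them.

**Definition 3: Class $\Gamma_L$.** The class consists of the two potentials

| | ⊥ | a ∈ M | ⊤ |
|---|---|---|---|
| $D^+$ | 0 | 7 | 8 |
| $D^-$ | 8 | 7 | 0 |

and of the two interactions $V_\rho$ and $V_\tau$, where $V_g(x,z)=0$ if gx ≤ z, and $V_g(x,z)=+\infty$ otherwise.

### 2.2. The coding

Take one node for each subset A ⊂ M, so that a state is a Boolean function t(A). Set

$$\sigma(\bot)=0,\qquad\sigma(\top)=1,\qquad\sigma(a)(A)=1\iff a\in A.$$

On M this is the long code of [3]. Its use together with cuts of the hypercube is borrowed from hardness of approximation [6].

For a uniformly random A, put

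$$e_a=\Pr[t(A)=1\mid a\notin A],\qquad d_a=\Pr[t(A)=0\mid a\in A],\qquad\delta=2\,\mathbb E[t]-1.$$

Then $\delta=e_a-d_a$ for every a. Moreover,

$$d_a<\tfrac18\ \text{ and }\ e_b<\tfrac18\quad\Longrightarrow\quad a=b.\tag{5}$$

Indeed, for a ≠ b the event {a ∈ A, b ∉ A} has probability 1/4, and this probability is at most $(d_a+e_b)/2$. We can therefore define

$$I(t)=\begin{cases}a&\text{if }e_a<\frac18\text{ and }d_a<\frac18,\\ \top&\text{if there is no such }a\text{ and }\delta>0,\\ \bot&\text{if there is no such }a\text{ and }\delta\le0.\end{cases}$$

Clearly I(σ(x)) = x. Writing $(gt)(A)=t(g^{-1}A)$, we also have I(gt) = gI(t) and gσ(x) = σ(gx).

The map I is order-preserving. To see this, let t ≤ t′.

- If I(t) = a ∈ M, then $d_a(t')<1/8$. By (5), I(t′) is not another label of M. If I(t′) ≠ a, then $e_a(t')\ge 1/8>d_a(t')$, so I(t′) = ⊤.
- Symmetrically, if I(t′) = a ∈ M, then I(t) is a or ⊥.
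- If neither label is in M, use δ(t) ≤ δ(t′).

For $V_g$, take the infinite edges imposing gt ≤ t′. A pair of states of finite cost satisfies gI(t) ≤ I(t′). A pair of reference states has cost 0 exactly when gx ≤ z. These edges therefore represent $V_g$.

### 2.3. The potentials

Join the subsets that differ by one element with undirected edges of weight $2^{1-n}$. The resulting cut cost is the total influence

$$B(t)=\sum_{a\in M}\Pr\big[t(A)\ne t(A\,\triangle\,\{a\})\big].$$

Force t to be non-decreasing with infinite edges, and on such states put

$$C^\pm(t)=4(1\pm\delta)+3B(t).$$

These are non-negative cut costs. Since B(σ(a)) = 1 for a ∈ M and B vanishes on constants, $C^\pm\circ\sigma=D^\pm$. To bound them on the other states, we need an explicit stability estimate in the spirit of [8].

**Lemma (stability).** *Let t be non-decreasing. If I(t) ∈ M, then 3B ≥ 3 + 4|δ|. Otherwise, 3B ≥ 4(1 − |δ|).*

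**Proof:** We use two standard facts [14, Chapter 2]. First, for f = 2t − 1 we have $B=\sum_J \#J\,\hat f(J)^2$ and $\sum_J\hat f(J)^2=1$. Second, by the edge-isoperimetric inequality, a Boolean function that takes one of its two values with probability p ≤ 1/2 has total influence at least 2p log₂(1/p).

As t is non-decreasing, the influence of a is $\beta_a=1-e_a-d_a=\hat f(\{a\})$. Also $\hat f(\emptyset)=\delta$.

*Case 1: all $\beta_a\le1/2$.* Then I(t) ∉ M, and

$$B\ge2(1-\delta^2)-\sum_a\beta_a^2\ge2(1-\delta^2)-B/2.$$

So 3B ≥ 4(1 − δ²) ≥ 4(1 − |δ|).

*Case 2: some $\beta_a>1/2$.* If I(t) ∈ M, take a = I(t). Let p ≥ r be the two numbers $e_a$ and $d_a$. Then p + r < 1/2 and |δ| = p − r. The isoperimetric inequality on the half-cubes {a ∈ A} and {a ∉ A} gives

$$B\ge(1-p-r)+p\log_2\tfrac1p+r\log_2\tfrac1r=1+h(p)+h(r),$$

where $h(s)=s\log_2\frac1{2s}$ is concave and non-negative on [0, 1/2].

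If I(t) = a, then p < 1/8. Hence h(p) ≥ 2p and B ≥ 1 + 2|δ|, which is enough.

Otherwise p ≥ 1/8, and

$$3B-4(1-|\delta|)\ge-1+\big[3h(p)+4p\big]+\big[3h(r)-4r\big].$$

The first bracket is concave in p. It equals 5/4 at p = 1/8 and 2 at p = 1/2, so it is at least 5/4. Since r < 1/4, we have h(r) ≥ r, so the second bracket is at least −1/4. The total is non-negative. □

If I(t) ∈ M, the lemma gives $C^\pm(t)\ge7$. If I(t) = ⊤, it gives $C^+(t)\ge8$. If I(t) = ⊥, it gives $C^-(t)\ge8$. Hence $C^\pm\ge D^\pm\circ I$, and we have proved:

**Proposition 4: Representability.** *For every L ≥ 4, the class $\Gamma_L$ is representable, and $q(\Gamma_L)\le2^{L-2}$.*

## 3. Exponentially many nodes are necessary

**Proposition 5: Main lower bound.** *For every L = n + 2 ≥ 4, there is a $\Gamma_L$-energy E such that, in every representation of E with reference states, some variable has width at least*

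$$\binom{n}{\lceil n/16\rceil}.$$

The potentials will force an interpretation to read a node whose pattern is neither very small nor very large. The interactions will then force it to read all the permuted copies of that pattern. Since codings may vary, E must be large enough for some neighboring variables to behave alike.

### 3.1. The energy

The shift graph $H_N$ [7] has vertices (i, j) with 1 ≤ i < j ≤ N, and arcs (i, j) → (j, k). It is acyclic. It is also *reduced*, meaning that each arc is the only directed path between its endpoints.

If $N>2^c$, every coloring of its vertices with c colors has an arc whose ends have the same color. To see this, associate with each index i the set of colors of the vertices (i, ·). Two indices i < j receive the same set, so some (j, k) has the color of (i, j).

Let $\mathcal T$ be the set of non-constant, non-decreasing Boolean functions on the subsets of M. Put $c=L^{\#\mathcal T}$, and choose $N>2^c$ and $N'>2^{c'}$, where $c'=c^{\binom N2}$.

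The *main variables* are the pairs (u, w) of a vertex of $H_N$ and a vertex of $H_{N'}$. We draw the following marked arcs:

- (u, w) → (u′, w), marked ρ, for each arc u → u′;
- (u, w) → (u, w′), marked τ, for each arc w → w′;
- v⁻ → v and v → v⁺, marked τ, where v⁻ and v⁺ are two new variables for each main variable v.

This digraph is again acyclic and reduced. Define

$$E(x)=\sum_{v\to v'\text{ marked }g}V_g(x_v,x_{v'})+\sum_{v\text{ main}}\big(D^+(x_{v^+})+D^-(x_{v^-})\big).$$

Fix any cut cost C and codings $(S_v,I_v,\sigma_v)$ that represent E.

### 3.2. Combining reference states

For $t\in\mathcal T$ and states $y^1,\dots,y^n$, let $t[y^1,\dots,y^n]$ be the state whose value at node k is $t(\{a:y^a_k=1\})$. It is obtained from the $y^a$ by ∧ and ∨, so its cost is finite if theirs are. For each variable v, define $\pi_v:\mathcal T\to X$ by

$$\pi_v(t)=I_v\big(t[\sigma_v(1),\dots,\sigma_v(n)]\big).$$

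This label depends only on the values of t at the sets

$$A_k=\{a\in M:\sigma_v(a)_k=1\},\qquad k\in S_v.\tag{6}$$

**Arcs.** Let v → v′ be marked g. For a ∈ M, let the labeling $x^a$ give a to v, ga to v′, ⊤ to all other variables reachable from v, and ⊥ to the rest. Because the digraph is acyclic and reduced, every other arc starts at a label ⊥ or ends at a label ⊤. So $E(x^a)$ is finite.

By (3), the state $t[\sigma(x^1),\dots,\sigma(x^n)]$ has finite cost, and its interpretation has finite energy. Its labels at v and v′ are $\pi_v(t)$ and $\pi_{v'}(gt)$. Therefore

$$g\,\pi_v(t)\le\pi_{v'}(gt)\qquad\text{for all }t\in\mathcal T.\tag{7}$$

**Potentials.** For 1 ≤ j ≤ n, let $\theta_j\in\mathcal T$ equal 1 exactly on the sets of size at least j. Fix a main variable v. Now let $x^a$ give a to $v^\pm$, ⊤ to the other variables reachable from $v^\pm$, and ⊥ to the rest. Then $E(x^a)=K+7$, where K is the sum of the other potentials and does not depend on a.

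Sort the states $\sigma(x^1),\dots,\sigma(x^n)$ as in (2). All variables except $v^\pm$ keep their reference states, so the j-th sorted state costs at least $K+D^\pm(\pi_{v^\pm}(\theta_j))$. Hence

$$\sum_j D^\pm(\pi_{v^\pm}(\theta_j))\le7n.$$

The potential $D^+$ is non-decreasing, and $D^-$ is non-increasing. Both are invariant under permutations, as is $\theta_j$. Applying (7) to v → v⁺ and to v⁻ → v therefore gives

$$\sum_{j=1}^nD^+(\pi_v(\theta_j))\le7n,\qquad\sum_{j=1}^nD^-(\pi_v(\theta_j))\le7n.\tag{8}$$

### 3.3. A symmetric variable

**Proof of Proposition 5:** There are at most c possible maps $\pi_v$. Color each vertex w of $H_{N'}$ by the list $(\pi_{(u,w)})_u$. This uses at most c′ colors, so some arc w → w′ joins equal lists. Next color each vertex u of $H_N$ by $\pi_{(u,w)}$. Some arc u → u′ joins equal colors.

The variables v = (u, w), (u′, w) and (u, w′) thus share one map π. By (7), gπ(t) ≤ π(gt) for all t and for g ∈ {ρ, τ}. The sequence $g^{-i}\pi(g^it)$ is then non-decreasing and periodic, hence constant. So

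$$\pi(gt)=g\,\pi(t)\tag{9}$$

for both generators, and consequently for every permutation g of M.

By (9), each $\pi(\theta_j)$ is fixed by all permutations, so it is ⊥ or ⊤. By (8), each of these labels occurs for at most 7n/8 indices j, and hence for at least n/8.

Let s = ⌈n/16⌉. Only 2(s − 1) < n/8 indices lie outside [s, n − s + 1], so both labels occur inside this interval. There is thus an index j with

$$s\le j\le n-s,\qquad\pi(\theta_j)\ne\pi(\theta_{j+1}).$$

Pass from $\theta_{j+1}$ to $\theta_j$ by switching on the sets of size j one at a time. All intermediate functions belong to $\mathcal T$. At some step we find t and t′ that differ at a single set A of size j and have π(t) ≠ π(t′).

For every permutation g, the functions gt and gt′ differ only at gA, and π(gt) ≠ π(gt′) by (9). So gA is one of the sets (6). Every subset of M of size j is of this form, whence

$$\#S_v\ge\binom nj\ge\binom ns.\qquad\square$$

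Let $H_2$ be the binary entropy. We have $\binom ns\ge2^{nH_2(1/16)}/(n+1)$ and $2^{H_2(1/16)}>1.263$. Propositions 1, 2, 4 and 5 now give:

**Corollary (worst-case width).** *For all large L, the maximum of q(Γ) over representable pairwise classes on L labels, hard constraints allowed, lies between $1.26^L$ and $2^L-2$.*

For 256 labels, an energy of $\mathcal F_0$ uses 8 nodes per variable. A uniform construction for $\Gamma_{256}$ needs at least $\binom{254}{16}>10^{24}$.

## 4. Computing only the minimum

A $\Gamma_L$-energy always has a minimizer with labels in {⊥, ⊤}. Indeed, replacing all labels of M by ⊥, or all by ⊤, preserves the constraints, and the two choices cost 4 on average where a label of M costs 7. One might thus hope that few nodes suffice whenever the graph only has to give the minimum. For fixed gadgets this is false.

**Definition 4: Value-correct gadgets.** Let the terms of Γ take values in {0, +∞}. Cut costs $C_\varphi$ with q nodes per variable are *value-correct* if, for each Γ-energy E, their combination has minimum 0 when min E = 0, and a positive minimum otherwise.

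No interpretation is required. Every uniform construction is value-correct.

**Proposition 6: Width and chromatic number.** *Let H be a graph without isolated vertices whose edges are partitioned into m complete bipartite graphs. There is a representable class of hard constraints on m + 2 labels for which all value-correct gadgets have q ≥ χ(H)/2 − 1.*

We associate with H the partial functions used in [1] for a problem in learning theory, and we borrow from there the final coloring step. What we add is that these functions define a representable class, and that any value-correct gadgets yield such a coloring.

**Proof:** Let $(P_a,Q_a)$, for a ∈ M = {1, …, m}, be the sides of the bipartite graphs, and let X = M ∪ {⊥, ⊤}. For each vertex i of H, define the disjoint sets

$$U_i^\bot=\{a:i\in P_a\},\qquad U_i^\top=\{a:i\in Q_a\},$$

and let $W_i\ne\emptyset$ be their union. The class contains the constraints z = ⊥ and z = ⊤. For each i, it also contains the constraint $R_i(x,z)$, which says that z ∈ {⊥, ⊤} and $x\in U_i^z$.

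*The class is representable.* Take one node for each A ⊂ X, with σ(a)(A) = 1 exactly when a ∈ A. For a non-constant, non-decreasing state t, let T be the set of labels on which t depends.

If T ⊂ {⊥, ⊤}, put I(t) = ⊤ when t({⊤}) = 1, and I(t) = ⊥ otherwise.

If T ⊂ M, consider the sets $T\cap U_i^\top$ for all i with $T\subset W_i$. They form a chain. Otherwise there would be $a\in U_i^\top\cap U_j^\bot$ and $b\in U_j^\top\cap U_i^\bot$, and the edge ij would be covered twice. Add ∅ and T to the chain. It has consecutive members A ⊊ A′ with t(A) = 0 and t(A′) = 1. Choose I(t) in A′ ∖ A. Then, whenever $T\subset W_i$,

$$I(t)\in W_i,\qquad I(t)\in U_i^\top\iff t(U_i^\top)=1.\tag{10}$$

Interpret all other states arbitrarily. We have I(σ(a)) = a for all a ∈ X.

To represent $R_i$, use infinite edges to make t and t′ non-decreasing, equal to 0 at ∅ and to 1 at X, and to impose, for all A,

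$$t(A)=t(A\cap W_i),\qquad t'(A)=t'(A\cap\{\bot,\top\}),\qquad t(U_i^\top)=t'(\{\top\}).$$

The reference states of allowed pairs satisfy these conditions. By (10), any pair of states satisfying them is interpreted as an allowed pair. The constraints z = ⊥ and z = ⊤ are represented by tying each node to its reference value.

*Lower bound.* Take value-correct gadgets. Each term is satisfiable on its own, so each $C_\varphi$ has minimum 0. Form the energy with one variable per label and all the constraints satisfied by the identity labeling. A state of cost 0 provides $\eta(a)\in\{0,1\}^q$, for a ∈ X, such that each gadget vanishes on the image under η of every label or pair that it allows.

Fix i with $U_i^\bot$ and $U_i^\top$ both non-empty. We claim that there are a node k and a bit ε with

$$\eta(a)_k=\varepsilon\ \text{ on }U_i^\bot,\qquad\eta(a)_k=1-\varepsilon\ \text{ on }U_i^\top.\tag{11}$$

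For z ∈ {⊥, ⊤}, let $l_z$ and $u_z$ be the meet and the join of the η(a) over $a\in U_i^z$. The gadget of $R_i$ vanishes at $(l_z,\eta(z))$ and at $(u_z,\eta(z))$. If the claim fails, then $l_\top\le u_\bot$ and $l_\bot\le u_\top$. Put $y=l_\bot\vee l_\top$. For both values of z,

$$\big((l_\bot,\eta(\bot))\vee(l_\top,\eta(\top))\big)\wedge(u_z,\eta(z))=(y,\eta(z)),$$

so the gadget vanishes at (y, η(⊥)) and at (y, η(⊤)). The unsatisfiable system

$$R_i(x,z),\qquad R_i(x,z'),\qquad z=\bot,\qquad z'=\top$$

then has a cut of cost 0. This contradiction proves the claim.

Color i by a pair (k, ε) satisfying (11). Use one further color for the vertices with $U_i^\bot=\emptyset$, and one for those with $U_i^\top=\emptyset$. Every edge of H can be written ij with some $a\in U_i^\bot\cap U_j^\top$, so its ends have different colors. Hence χ(H) ≤ 2q + 2. □

How large χ(H) can be in terms of m is the Alon–Saks–Seymour problem. Pabbaraju [15, Theorem 3] constructs graphs, with m unbounded, for which χ(H) ≥ exp(Ω(log² m)). This gives:

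**Corollary (superpolynomial width).** *For infinitely many L, there is a representable class of unary and pairwise hard constraints on L labels whose value-correct gadgets need $L^{\Omega(\log L)}$ nodes per variable.*

The earlier graphs of [2, Corollary 3] give the same bound up to powers of log log L in the exponent.

## Discussion

Among classes represented term by term, the logarithmic width of $\mathcal F_0$ can give way to an exponential one. For each L there are finitely many maximal classes, and one subgraph serves them all, but no subgraph of subexponential size does. No polynomial width suffices even for fixed gadgets that only compute the minimum.

Several questions remain open:

- The base of the exponential is only located between 1.26 and 2.
- Both lower bounds use hard constraints. Proposition 3 does not settle whether all finite-valued representable classes have polynomial width.
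- We do not know whether value-correct gadgets can require exponential width.
- For codings that depend on the energy, Proposition 5 assumes reference states and uses a very large instance. We have not treated such graphs when the state coding a label depends on the labels of other variables.
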